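# Randomized Smoothing with Any Number of Classes and Any Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Against $\ell_\infty$ attacks in dimension $d$, randomized smoothing certifies radii of order only $d^{-1/2}$. Yang et al. (2020) proved such a barrier for every noise distribution, but only for two classes and for certificates computed from a single probability. They asked whether more classes, or more information about the base classifier, can get around it.

We answer both questions. We allow input-dependent noise and arbitrary base classifiers, and ask to certify $n$ points whose classes are at distance at least 1, using $N$ queries per point. We show that (1) the barrier can be broken: with $d^{O(\log n)}$ classes and samples, counting votes certifies $\ell_\infty$ radius $\Omega(1/\log n)$ on every such dataset, while two classes would need $\exp(\Omega(d/\log^2 n))$ samples; (2) no black-box certifier improves on the cost $d^{\Theta(\log n)}$, by a cotype bound valid in every norm; and (3) once $n$ exceeds a fixed power of $N$, neither extra classes nor extra information help. In that regime we determine the optimal radius for every $\ell_p$ norm up to constant factors. This reveals a barrier for $\ell_1$ and $\ell_2$ as well, governed by the size of the dataset.

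## 1. Introduction

Randomized smoothing predicts the class that a base classifier returns most often on noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). Its certificates need only black-box access, so they scale to large networks. Its best-known weakness is the $\ell_\infty$ adversary.

Yang et al. (2020) showed that changing the noise cannot remove this weakness. They bounded the radius by the reciprocal of the cotype 2 constant of the norm, which is at least $\sqrt d$ for $\ell_\infty$. Their theorem concerns two classes, two data points, and confidences close to $1/2$. They proposed two ways around it: exploit the multi-class structure, or collect more information about the base classifier. We determine what each can achieve.

1. **Both routes break the barrier.** One noise distribution, chosen before seeing the data, certifies a dimension-free $\ell_\infty$ radius on every dataset of $n$ points with $d^{O(\log n)}$ queries (Theorem 4.1). For certificates that count votes, more than two classes are necessary (Theorem 4.2).
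2. **This cost is optimal.** We extend the cotype barrier to any number of classes and any adaptive certifier (Theorem 5.1).
3. **On large datasets, neither route helps.** For $n\ge N^{C_0}$ we find the optimal radius in every $\ell_p$ norm (Theorem 5.3). It is attained by checking whether $N$ votes are unanimous. At a constant multiple of it, no scheme guarantees more than 51% certified accuracy on two labels.

| Adversary | Optimal certified radius |
|---|---|
| $\ell_p$, $1\le p\le2$ | $(s/t)^{1/p}$ |
| $\ell_p$, $2\le p<\infty$ | $\sqrt{s/t}\,(t/d)^{1/2-1/p}$ |
| $\ell_\infty$ | $\sqrt{s/d}$ |

*Table 1. Optimal radius for $n\ge N^{C_0}$, up to constants depending on $p$. Here $s=\min(\log N,d)$ and $t=\min(\log n,d)$.*

## 2. Related Works

**No-go theorems.** Blum et al. (2020), Kumar et al. (2020), Hayes (2020) and Wu et al. (2021) bound the radius for additive noise and certificates based on class probabilities. Súkeník et al. (2022) treat Gaussian noise with input-dependent variance and discuss its multi-class version. Closest to us are Yang et al. (2020), who allow any input-dependent noise and rely on the embedding theorems of Andoni et al. (2018). We adopt their notion of a smoothing scheme and their idea of using cotype. To our knowledge, no earlier bound allows arbitrary noise, base classifiers, classes and certifiers together, or tracks the size of the dataset.

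**Richer certificates.** Dvijotham et al. (2020), Mohapatra et al. (2020), Levine et al. (2020), Li et al. (2022) and Ettedgui et al. (2022) enlarge certified regions using moments, derivatives of the smoothed classifier, or several noise distributions. Our no-go results apply to any such method that obtains its information by evaluating the base classifier.

**Borrowed ideas.** Our construction combines randomized ablation (Levine & Feizi, 2020), the $\ell_\infty$ noise of Steinke & Ullman (2016), and the ratio certificate of Lecuyer et al. (2019). Its base classifier is related to Indyk's (2001) tree for $\ell_\infty$ nearest neighbors and to Blum's (1992) conversion of trees into decision lists. The lower bounds use parity as in Minsky & Papert (1969), and a split into dense and sparse sets as in Panigrahy et al. (2010). For $p\le 2$, our exponents have the same order as those of locality-sensitive hashing (O'Donnell et al., 2014).

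## 3. Randomized Smoothing

Let $X=(\mathbb R^d,\|\cdot\|)$, and let $d,n,N\ge2$. Logarithms are natural unless marked. The letters $c,C$ in bounds denote universal positive constants, which may change from line to line.

A *smoothing scheme* is any family $\{q_x\}_{x\in\mathbb R^d}$ of atomless probability measures on a measurable space $\Omega$. Additive noise with a density is a special case. A *base classifier* is a measurable map $f$ from $\Omega$ to probability vectors on $k$ classes. Put
$$\pi_a(x)=\int f_a\,dq_x .$$
The smoothed classifier *predicts* $a$ at $x$ if $\pi_a(x)>\pi_{a'}(x)$ for all $a'\ne a$. A *vote* at $x$ is a class drawn from $f(\omega)$, with $\omega\sim q_x$.

**Definition 3.1.** An *$N$-query certifier* is a randomized algorithm that receives $x$, evaluates $f$ at up to $N$ adaptively chosen points of $\Omega$, and outputs a class or abstains. It is *sound at radius $\varepsilon$* if, for all $f,x,a$, it outputs $a$ with probability at most $1/3$ unless the smoothed classifier predicts $a$ at every $y$ with $\|y-x\|\le\varepsilon$. It is *vote-counting* if it sees only the histogram of $N$ independent votes at $x$.

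**Definition 3.2.** A *dataset* is a finite set of labeled points in which differently labeled points are at distance at least 1. A point is *certified* if the certifier outputs its label with probability at least $2/3$. A scheme and a certifier *fit* a dataset if some base classifier gets every point certified.

The *optimal radius* $\varepsilon^*(X,n,N)$ is the supremum of the $\varepsilon$ for which, for some $k$, some scheme and some $N$-query certifier sound at radius $\varepsilon$ fit every dataset of at most $n$ points.

The base classifier may depend arbitrarily on the data and the noise, so all training methods and denoisers are covered. The case $n=2$ is the counterpart of the accuracy condition of Yang et al. Two differently labeled points at distance 1 show that $\varepsilon^*\le1/2$.

## 4. Methods for Breaking the $\ell_\infty$ Barrier

### 4.1. The Median Method

**Theorem 4.1.** *Let $X=\ell_\infty^d$. Every dataset of at most $n$ points is fit by each of the following.*

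*(a) A scheme with $k\le d^{C\log n}$ classes and a vote-counting certifier that uses $N\le d^{C\log n}$ votes and is sound at radius $c/\log n$.*

*(b) A scheme with no classes beyond the labels and a certifier that uses $N\le d^{C\log n}$ queries and is sound at radius $1/8$.*

*Proof sketch (see Appendix A).* The noise reveals about $\log_2 n$ random coordinates, slightly perturbed. The base classifier compares each reading with the median of the remaining candidate points. A reading far from the median halves the candidates.

At each stage the classifier gives a small weight to the label found near the median, with later stages weighted more. If that label is wrong, some coordinate leads to a further stage, which outweighs it. In (a), the unused probability is spread over many null classes. The right class then has small probability but a large *ratio* to every other class, and ratios are stable under perturbation. ∎

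### 4.2. Comparison with Two Classes

With two classes there is nowhere to put the unused probability.

**Theorem 4.2** (Appendix E). *Let $X=\ell_\infty^d$ and $k=2$. If a scheme and a vote-counting certifier sound at radius $\varepsilon$ fit every two-point dataset, then $\varepsilon\le C\sqrt{(\log N)/d}$.*

On datasets of polynomial size, extra classes therefore reduce the cost of radius $c/\log n$ from $\exp(\Omega(d/\log^2d))$ votes to $\exp(O(\log^2d))$.

## 5. No-Go Results for Every Certifier

The cotype 2 constant $C_2(X)$ is the least number such that
$$\Big(\sum_i\|x_i\|^2\Big)^{1/2}\le C_2(X)\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|$$
for all finite sequences in $X$, where the $\sigma_i$ are independent uniform signs.

**Theorem 5.1** (Appendix C). *For every norm, with $h=\lfloor\log_2\min(n,N)\rfloor$,*
$$\varepsilon^*(X,n,N)\le \frac{C\,N^{2/h}\sqrt{h\log N}}{C_2(X)} .$$
*In particular, $\varepsilon^*\le C(\log N)/C_2(X)$ whenever $n\ge N$.*

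**Corollary 5.2.** *Let $d$ be large, $n\le\exp(d^{1/8})$ and $d^{-1/4}\le\varepsilon\le1/8$. The least number of queries with which $\ell_\infty$ radius $\varepsilon$ can be certified on every dataset of $n$ points is $d^{\Theta(\log n)}$.*

*Proof.* The upper bound is Theorem 4.1(b). For the lower bound, use $C_2(\ell_\infty^d)\ge\sqrt d$. If $N\le n$, Theorem 5.1 gives $d^{1/4}\le C\log n$, which is false. So $h=\lfloor\log_2n\rfloor$. If $N\le d^{h/32}$, it gives $d^{1/4}\le Cd^{3/16}\sqrt{\log d}$, which is also false. ∎

For large datasets we obtain matching bounds in every $\ell_p$ norm.

**Theorem 5.3** (Appendix D). *There are universal constants $N_0,C_0$ such that the following holds for $1\le p\le\infty$, $N\ge N_0$ and $n\ge N^{C_0}$. Let $R_p$ be the radius in Table 1.*

*(a) For every scheme and every $k$, there is a two-label dataset of at most $n$ points on which no base classifier and no $N$-query certifier sound at radius $CR_p$ certify more than 51% of the points.*

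*(b) Some scheme fits every dataset of at most $n$ points at radius $c_pR_p$, where $c_p>0$ depends only on $p$. Its certifier outputs a class exactly when $N$ votes agree.*

*Hence $\varepsilon^*(\ell_p^d,n,N)=\Theta_p(R_p)$.*

For example, when $n\le e^d$, a small constant radius $\varepsilon$ costs $n^{\Theta(\varepsilon^2)}$ queries in $\ell_2$ and $n^{\Theta(\varepsilon)}$ queries in $\ell_1$.

**Certification forces smoothness.** Both no-go theorems follow from one observation (Lemma B.1). Let $y$ be a random point near $x$. The certifier is unlikely to query the part of $\Omega$ on which $q_y$ is unusually large, so the prediction must survive even if that part is labeled adversarially. What remains, averaged over $y$, is nearly a low-degree polynomial on a random subcube. Such a function can fit neither parity nor random labels.

**Discussion.** The two halves of the paper can be summarized as follows.

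> *More classes or more information give a dimension-free $\ell_\infty$ radius at a cost of $d^{\Theta(\log n)}$ queries. With a budget below a small power of $n$, they gain only a constant factor.*

These are worst-case statements over datasets, and the constructions are not meant to be practical. The bounds do not cover white-box certification, noise tailored to the actual data points, or exact evaluation of noise with finite support. For $n<N^{C_0}$, our upper and lower bounds do not in general match up to constants.

## 6. Conclusion

The cotype barrier is not absolute, and both routes proposed by Yang et al. lead past it. Their power depends on a parameter absent from the original theorem: the number of inputs that must be classified correctly. This parameter also limits smoothing in $\ell_1$ and $\ell_2$. We leave open whether Theorem 4.1(a) needs $d^{\Omega(\log n)}$ classes, and whether vote counting can reach constant radius at the same cost.

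## A. Proof of Theorem 4.1

### A.1. The Median Walk

Let $h=\lceil\log_2n\rceil$ and $\lambda\ge4$. Put $w_j=\frac12(\lambda d)^{j-h}$ for $0\le j\le h$, so that $\sum_jw_j\le1$.

For a nonempty set $P$ of data points, fix a coordinatewise median $m(P)$. In each coordinate, at most half of $P$ lies strictly above it and at most half strictly below. The points of $P$ at distance less than $1/2$ from $m(P)$ share a label. Call it the *label of $P$*, choosing any label if there are no such points.

Given indices $i_1,\dots,i_h$ and readings $r_1,\dots,r_h$, start from the whole dataset $P_0$. At step $j$, write $i=i_j$ and $m=m(P_{j-1})$.

- If $r_j>m_i+1/4$, set $P_j=\{z\in P_{j-1}:z_i>m_i\}$.
- If $r_j<m_i-1/4$, set $P_j=\{z\in P_{j-1}:z_i<m_i\}$.
- Stop if neither case holds, or if the new set would be empty.

Each set $P_j$ reached, including $P_0$, gives weight $w_j$ to its label.

**Lemma A.1.** *Let $x$ be a data point, and fix numbers $r(i,j)$ with $|r(i,j)-x_i|<1/4$. Run the walk with independent uniform indices and $r_j=r(i_j,j)$. Let $T$ be the expected total weight, and $W$ the expected weight on labels other than that of $x$. Then $T\ge w_0$ and $W\le T/\lambda$.*

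*Proof.* Call $(i_1,\dots,i_j)$ a *node* if the walk reaches $P_j$ along it. By induction, $x\in P_j$ and $|P_j|\le n2^{-j}$. A node of length $j$ contributes $d^{-j}w_j=\lambda^jw_0$ to $T$. The empty node gives $T\ge w_0$.

Suppose a node has the wrong label. Then $|x_i-m(P_j)_i|\ge1/2$ for some $i$. In particular $|P_j|\ge2$, so $j<h$. Appending $i$ gives a node that contributes $\lambda$ times as much. Distinct nodes have distinct extensions, so $\lambda W\le T$. ∎

### A.2. Counting Votes

Set $\lambda=150d$ and $1/b=8\log(2^h\lambda/w_0)=O(h\log d)$. The scheme outputs independent uniform indices $i_1,\dots,i_h$ and the readings $x_{i_j}+\zeta_j$, where $\zeta\in\mathbb R^h$ has density proportional to $e^{-\|\zeta\|_\infty/b}$.

Use $n$ classes for labels and $\lceil\lambda/w_0\rceil$ null classes. The certifier draws $N=\lceil2\lambda\log_2(6k)/w_0\rceil$ votes. It outputs $a$ if the counts satisfy
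$$N_a\ge3d\,(N_{a'}+1)\quad\text{for all }a'\ne a.$$
Put $\varepsilon=\frac b2\log d$. Then $\varepsilon\ge c/\log n$, and $k,N\le d^{C\log n}$.

**Soundness.** If $\|y-x\|_\infty\le\varepsilon$, the densities of $q_x$ and $q_y$ differ by a factor of at most $\sqrt d$. So if $a$ is not predicted on the whole ball, then $\pi_a(x)\le d\,\pi_{a'}(x)$ for some $a'\ne a$. If $\pi_{a'}(x)=0$, then $a$ receives no votes. Otherwise, shifting indices in the multinomial sum gives
$$\mathbb E\frac{N_a}{N_{a'}+1}=\frac{\pi_a(x)}{\pi_{a'}(x)}\,\mathbb P(N_{a'}\ge1)\le d.$$
By Markov's inequality, $a$ is output with probability at most $1/3$.

**Fitting.** Let $f$ assign the weights of the walk and spread the remaining probability evenly over the null classes. Since $\|\zeta\|_\infty/b$ has law $\mathrm{Gamma}(h)$,
$$\mathbb P(\|\zeta\|_\infty\ge1/4)\le2^he^{-1/(8b)}=w_0/\lambda.$$
Let $x$ be a data point with label $a$, and apply Lemma A.1 for each $\zeta$ outside this event. We get $\pi_a(x)\ge w_0/2$. Every other class, null or not, has probability at most
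$$\frac{\pi_a(x)}{\lambda-1}+\frac{w_0}\lambda\le\frac{4\pi_a(x)}\lambda .$$

Let $u=N\pi_a(x)\ge\lambda\log_2(6k)$. By Chernoff bounds, $N_a\ge u/2$ and all other counts are at most $24u/\lambda$, except with probability $e^{-u/8}+k2^{-24u/\lambda}\le1/3$. In that case $3d(N_{a'}+1)\le75du/\lambda=u/2$, so $a$ is output. This proves (a).

### A.3. Using More Information

Take $\lambda=4$. The readings are now the coordinates $x_{i_j}$ rounded to the nearest multiple of $1/8$. Append an independent uniform variable in $[0,1]$ to make the scheme atomless. Let $f$ run the walk and spread the remaining probability evenly over all $k\le n$ labels.

If $y$ is within $1/8$ of a data point $x$, every reading at $y$ is within $3/16$ of the corresponding coordinate of $x$. By Lemma A.1, the label of $x$ leads every other class at $y$ by at least $w_0/2$.

A ball of radius $1/8$ produces at most $(4d)^h$ tuples of indices and readings. For each tuple, the certifier estimates the mean of $f$ over the uniform variable. By Hoeffding's inequality, $d^{O(h)}$ queries make every entry accurate to $w_0/10$, simultaneously with probability at least $2/3$.

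The certifier outputs $a$ if its estimated lead exceeds $w_0/5$ throughout the ball. When the estimates are accurate, any output is correct, for any base classifier. At a data point with the $f$ above, the estimated lead is at least $3w_0/10$. This proves (b). ∎

## B. Certification Forces Smoothness

Fix a linear map $J:\mathbb Z^D\to X$ and write $q_y$ for $q_{Jy}$. Let $V$ be a finitely supported random vector in $\mathbb Z^D$ with
$$\mathbb P(\|JV\|>\varepsilon)\le\frac1{96N}.\tag{1}$$
Fix a finite set $\Lambda^+\subset\mathbb Z^D$. Call $x$ *interior* if $x+V\in\Lambda^+$ always. Let $\mu=\sum_{y\in\Lambda^+}q_y$ and $Q_y=dq_y/d\mu$.

A *level* is a pair $\ell=(\omega,v)\in\Omega\times(0,\infty)$, and $d\ell=d\mu\,dv$. Define
$$U_\ell=\{y\in\Lambda^+:Q_y(\omega)>v\},\qquad \phi_\ell(x)=\mathbb P(x+V\in U_\ell).$$
Then
$$\int|U_\ell|\,d\ell=|\Lambda^+|,\qquad\sum_{x\in\mathbb Z^D}\phi_\ell(x)=|U_\ell|,\qquad\int\phi_\ell(x)\,d\ell=1\ \text{ for interior }x.\tag{2}$$

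Identify two of the classes with the signs $\pm1$, and put $F=f_{+1}-f_{-1}\in[-1,1]$. Set $M=576N^2$ and $\gamma=1/(24N)$.

**Lemma B.1.** *Suppose an $N$-query certifier, sound at radius $\varepsilon$, certifies the label $\sigma\in\{\pm1\}$ at an interior point $x$. Then for every measurable set $\mathcal D$ of levels,*
$$\sigma\int_{\mathcal D}F(\omega)\phi_\ell(x)\,d\ell+\int_{\mathcal D^c}\phi_\ell(x)\,\mathbf 1\{\phi_\ell(x)>1/M\}\,d\ell\ \ge\ \gamma .$$

*Proof.* Let $Y=x+V$. Let $\tau(\omega)$ be the least $v\ge0$ with $\mathbb P(Q_Y(\omega)>v)\le1/M$, and put $I_y=\{\omega:Q_y(\omega)>\tau(\omega)\}$.

Each fixed $\omega$ lies in $I_Y$ with probability at most $1/M$. The run of the certifier on $(f,x)$ is independent of $Y$, so it queries $I_Y$ with probability at most $N/M$. Call $y$ *good* if $\|J(y-x)\|\le\varepsilon$ and the run queries $I_y$ with probability at most $1/6$. By (1) and Markov's inequality,
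$$\mathbb P(Y\text{ is not good})\le\frac1{96N}+\frac{6N}M=\frac\gamma2 .$$

Overwrite $f$ by the class $-\sigma$ on $I_y$. The lead of $\sigma$ over $-\sigma$ at $y$ becomes
$$Z(y)=\int_{I_y^c}\sigma F\,dq_y-q_y(I_y)\ \ge -1.$$

Now let $y$ be good. Since $q_y$ is atomless, Lyapunov's convexity theorem partitions $\Omega$ into $12N$ cells that carry equal shares of both $q_y$ and this lead. Some cell is queried with probability at most $1/12$. Overwrite that cell by $-\sigma$ as well. The lead becomes $(1-2\gamma)Z(y)-2\gamma$.

A run that avoids both overwritten sets is unchanged. So the certifier still outputs $\sigma$ with probability at least $\frac23-\frac16-\frac1{12}>\frac13$. By soundness the new lead is positive, and thus $Z(y)>2\gamma$. Averaging over $Y$ gives $\mathbb EZ(Y)\ge\gamma$.

It remains to rewrite this bound. For each $\omega$ and $y$,
$$\sigma FQ_y\mathbf 1\{Q_y\le\tau\}-Q_y\mathbf 1\{Q_y>\tau\}\le\sigma F\min(Q_y,\tau)-(Q_y-\tau)_+ .$$
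Also, $v<\tau(\omega)$ exactly when $\phi_\ell(x)>1/M$. Taking expectations and integrating gives
$$\gamma\le\int_{\phi_\ell(x)>1/M}\sigma F\phi_\ell(x)\,d\ell-\int_{\phi_\ell(x)\le1/M}\phi_\ell(x)\,d\ell .$$
Since $|F|\le1$, the right side is at most the expression in the lemma, level by level. ∎

## C. Proof of Theorem 5.1

Suppose a scheme and a certifier fit every dataset of at most $n$ points at radius $\varepsilon\in(0,1/2]$. Choose nonzero $x_1,\dots,x_D\in X$ with
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|=1,\qquad A^2:=\sum_i\|x_i\|^2\ge C_2(X)^2/4 .$$
Then $\|x_i\|\le1$ for each $i$. We may assume $h\le A/46$, since otherwise $\sqrt{h\log N}\ge cA$ and the claim is trivial.

Let $V$ be uniform on $\{\pm1\}^D$, and let $Jz=a\sum_iz_ix_i$ with $a=\varepsilon/(C\sqrt{\log N})\le1$. Kahane's inequality bounds the $L_q$ norm of a Rademacher sum by $C\sqrt q$ times its $L_1$ norm (Ledoux & Talagrand, 1991). It gives (1).

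**The datasets.** Put $L_i=2\lceil1/(a\|x_i\|)\rceil$ and $u_i=aL_ix_i$, so that $2\le\|u_i\|\le4$. Draw indices independently, with $\mathbb P(i)=\|x_i\|^2/A^2$. For a tuple $\mathbf i=(i_1,\dots,i_h)$ and a base point $y\in\mathbb Z^D$, consider the points
$$y_z=y+\sum_jz_jL_{i_j}e_{i_j},\qquad z\in\{0,1\}^h,$$
with labels $(-1)^{|z|}$. Call $\mathbf i$ *separated* if their images under $J$ are pairwise at distance at least 1.

We claim this has probability at least $4^{-h}/2$. Let $u_i^*$ be a norm-one functional with $u_i^*(u_i)=\|u_i\|$. For any norm-one functional $u^*$, Khintchine's inequality gives $\sum_iu^*(x_i)^2\le2$. Hence $\mathbb E_i|u^*(u_i)|\le4\sqrt2/A$.

Draw $2h$ indices, and call position $j$ bad if $\sum_{l\ne j}|u_{i_j}^*(u_{i_l})|>1$. Each position is bad with probability at most $8\sqrt2h/A\le1/4$. So with probability at least $1/2$, some $h$ positions are not bad. They form a separated tuple: if $z_j\ne z'_j$, then $|u_{i_j}^*(Jy_z-Jy_{z'})|\ge2-1$. A union bound over the at most $4^h$ choices of positions proves the claim.

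**Applying the lemma.** Take a box $\Lambda$ so large that some $\Lambda^+$ with $|\Lambda^+|\le2|\Lambda|$ makes every $y_z$ interior, for all $y\in\Lambda$ and all $\mathbf i$. Let $\mathcal D(y,\mathbf i)$ consist of the levels with $\phi_\ell(y_z)>1/M$ for some $z$. Put
$$\Delta_\ell(y)=2^{-h}\sum_z(-1)^{|z|}\phi_\ell(y_z).$$
If $\mathbf i$ is separated, one base classifier gets all $2^h\le n$ points certified. The second integral in Lemma B.1 vanishes for this $\mathcal D$. Averaging over $z$ gives
$$\gamma\le\int_{\mathcal D(y,\mathbf i)}|\Delta_\ell(y)|\,d\ell.\tag{3}$$

**The Fourier estimate.** The map $\mathbf 1_{U_\ell}\mapsto\Delta_\ell$ is a convolution on $\mathbb Z^D$. Its multiplier has squared modulus
$$\prod_{i=1}^D\cos^2\xi_i\ \prod_{j=1}^h\sin^2(L_{i_j}\xi_{i_j}/2).$$
Write $w=\sum_i\sin^2\xi_i$. The first product is at most $e^{-w}$. Since $L_i/2$ is an integer, $|\sin(L_i\xi_i/2)|\le(L_i/2)|\sin\xi_i|$. Each factor of the second product therefore has expectation at most $4w/(aA)^2$. As $e^{-w}w^h\le h^h$, Parseval's identity gives
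$$\mathbb E_{\mathbf i}\sum_y\Delta_\ell(y)^2\le\Big(\frac{4h}{a^2A^2}\Big)^h|U_\ell| .$$

By (2), a fixed level belongs to $\mathcal D(y,\mathbf i)$ for at most $2^hM|U_\ell|$ values of $y$. Average (3) over $y\in\Lambda$ and $\mathbf i$, and apply Cauchy–Schwarz at each level. Using (2) again,
$$\frac{4^{-h}\gamma}2\le2\sqrt M\,\Big(\frac{8h}{a^2A^2}\Big)^{h/2}.$$
Thus $a\le(48N)^{2/h}\sqrt{128h}/A$, which is the claimed bound. ∎

## D. Proof of Theorem 5.3

### D.1. The No-Go Bound

Let $\varepsilon=CR_p$, with $C$ chosen large after $C_0$. If $\varepsilon\ge1/2$, use two oppositely labeled points at distance 1. At most one can be certified. So assume $\varepsilon<1/2$.

Replace $n$ by $\min(n,\lfloor e^{d/40}\rfloor)$. If this were below $N^{C_0}$, then $s\ge cd$ and $R_p\ge c$, contradicting $\varepsilon<1/2$. We therefore still have $n\ge N^{C_0}$, and $s=\log N$. Put $m=\lceil32\log n\rceil$. Then $m\le d$ and $m=\Theta(t)$.

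**Parameters.** Let $J$ multiply by $a$ and include $\mathbb Z^D$ in the first $D$ coordinates. Let $V$ have independent $\mathrm{Bernoulli}(\alpha)$ coordinates, with the following choices.

| | $D$ | $a$ | $\alpha$ | $L$ | $\theta$ |
|---|---|---|---|---|---|
| $p\ge2$ | $d$ | $\varepsilon d^{-1/p}$ | $1/2$ | $\lceil(4d/m)^{1/p}/\varepsilon\rceil$ | $L^{-2}$ |
| $p<2$ | $m$ | $(4/m)^{1/p}$ | $\varepsilon^p/24$ | $1$ | $2\alpha$ |

In both cases $aL\ge(4/m)^{1/p}$, and
$$|\mathbb Ee^{i\xi V_1}|^2=1-4\alpha(1-\alpha)\sin^2(\xi/2)\le\exp\big(-\theta\sin^2(L\xi/2)\big).\tag{4}$$
For $p\ge2$, we have $\|JV\|_p\le\varepsilon$ always, and $\theta D\ge\varepsilon^2d(m/d)^{2/p}/16$. For $p<2$, a Chernoff bound gives $\mathbb P(\|JV\|_p>\varepsilon)\le2^{-\varepsilon^pm/4}$, and $\theta D=\varepsilon^pm/12$. So for $C$ large, (1) holds and $\theta D\ge C_0\log N$.

**The dataset.** Choose $y$ uniformly in a large box $\Lambda$, and a uniform $m$-element set $S\subseteq[D]$. Choose $z_1,\dots,z_n$ independently and uniformly in $\{0,1\}^S$. Give $y_j=y+Lz_j$ an independent uniform label $\sigma_j$. As before, take $|\Lambda^+|\le2|\Lambda|$ with all these points interior.

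All pairs $z_j,z_l$ differ in at least $m/4$ coordinates, except with probability $n^2e^{-m/8}\le n^{-2}$. When they do, the points $Jy_j$ form a dataset.

**Dense and sparse levels.** Given $(y,S)$,- write $\bar\phi_\ell=\mathbb E_z\phi_\ell(y+Lz)$ and $\mathcal D=\{\ell:\bar\phi_\ell\ge n^{-1/2}\}$. Define
$$G_F(x)=\int_{\mathcal D}F\phi_\ell(x)\,d\ell,\qquad E(x)=M\int_{\mathcal D^c}\phi_\ell(x)^2\,d\ell .$$
By Lemma B.1, a certified point satisfies $\sigma_jG_F(y_j)+E(y_j)\ge\gamma$. Let $\psi(u)$ be $2u/\gamma$ clipped to $[-1,1]$. Then
$$\mathbf 1\{y_j\text{ is certified}\}\le\frac12+\frac12\sigma_j\psi(G_F(y_j))+\frac2\gamma E(y_j).\tag{5}$$

**Dense levels cannot fit random labels.** The Rademacher contraction principle (Ledoux & Talagrand, 1991) lets us remove $\psi$ at the cost of its Lipschitz constant. Hence, given $(y,S)$,
$$\mathbb E\sup_F\frac1n\sum_j\sigma_j\psi(G_F(y_j))\le\frac2\gamma\int_{\mathcal D}\mathbb E\Big|\frac1n\sum_j\sigma_j\phi_\ell(y_j)\Big|\,d\ell\le\frac2\gamma\int_{\mathcal D}\sqrt{\frac{\bar\phi_\ell}n}\,d\ell\le\frac{2n^{-1/4}}\gamma.\tag{6}$$
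The last step uses the definition of $\mathcal D$ and $\int\bar\phi_\ell\,d\ell=1$.

**Sparse levels contribute little.** For $T\subseteq S$, let $\hat\phi_\ell(T)$ be the Walsh coefficient of $z\mapsto\phi_\ell(y+Lz)$. Each has modulus at most $\bar\phi_\ell$. Put $r=m/2000$. By the entropy bound for binomial sums, at most $e^{0.005m}\le n^{1/4}$ sets have $|T|\le r$. So for $\ell\notin\mathcal D$,
$$\mathbb E_z\phi_\ell(y+Lz)^2\le n^{-1/4}\bar\phi_\ell+\sum_{|T|>r}\hat\phi_\ell(T)^2 .\tag{7}$$

As a function of $y$, the coefficient $\hat\phi_\ell(T)$ is a convolution of $\mathbf 1_{U_\ell}$. Let $b_i=\sin^2(L\xi_i/2)$, and let $\bar b$ be their average over $[D]$. By (4), the multiplier has squared modulus at most
$$e^{-\theta D\bar b}\prod_{i\in T}b_i\prod_{i\in S\setminus T}(1-b_i).$$
The sum of the products over $|T|>r$ is a tail probability for a sum of independent Bernoulli variables. It is at most 1, and at most $2^{-r}\prod_{i\in S}(1+b_i)$. By Maclaurin's inequality, the latter bound has mean at most $2^{-r}e^{m\bar b}$ over $S$.

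Use the first bound when $\bar b\ge1/4000$ and the second otherwise. Parseval's identity gives
$$\mathbb E_S\sum_{y\in\mathbb Z^D}\sum_{|T|>r}\hat\phi_\ell(T)^2\le\kappa|U_\ell|,\qquad\kappa=e^{-\theta D/4000}+e^{-r/6}.$$
With (2) and (7), this yields $\mathbb E\,E(y_j)\le M(n^{-1/4}+2\kappa)$.

Combining with (5) and (6), the largest certified fraction, over all base classifiers and sound certifiers, has expectation at most
$$\frac12+O(N^3)\big(n^{-c}+e^{-c\theta D}\big).$$
Conditioning on separation multiplies this by at most $1+2n^{-2}$. For $C_0$ large, the result is below $0.51$. This proves (a). ∎

### D.2. Matching Schemes

By using fewer votes if necessary, assume $N\le\lceil N_0e^d\rceil$. This does not change $s$.

If $N$ votes agree on $a$ with probability above $1/3$, then $1-\pi_a(x)\le2/N$. For probability measures $P,Q$ and $0\le g\le1$, data processing gives
$$\mathrm{KL}(P\|Q)\ge P(g)\log\frac1{Q(g)}-\log2.\tag{8}$$
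Take $g=1-f_a$. For $N\ge64$, the unanimity certifier is then sound at radius $\varepsilon$ provided that
$$\mathrm{KL}(q_{x+v}\|q_x)<\tfrac14\log N\quad\text{whenever }\|v\|_p\le\varepsilon.\tag{9}$$
It certifies every point at which a vote is wrong with probability at most $1/(3N)$.

For $p<\infty$, let $\zeta$ have density proportional to $\exp(-\beta\|\zeta\|_p^p)$. Then
$$\mathrm{KL}(\zeta+v\|\zeta)=\beta\,\mathbb E\big(\|\zeta+v\|_p^p-\|\zeta\|_p^p\big)\le\begin{cases}\beta\|v\|_p^p,&p\le2,\\ O_p\big(\beta^{2/p}d^{1-2/p}\|v\|_p^2+\beta\|v\|_p^p\big),&p\ge2.\end{cases}\tag{10}$$
The first bound follows from symmetry and $|z+u|^p+|z-u|^p\le2|z|^p+2|u|^p$. The second follows from Taylor's theorem and Hölder's inequality. If $\beta=O_p(t)$, then (10) gives (9) at $\varepsilon=c_pR_p$.

**Case 1: $p<\infty$ and $\log n>d$.** Use the additive noise $\zeta$. The variable $\beta\|\zeta\|_p^p$ has law $\mathrm{Gamma}(d/p)$, and $\log N=O(d)$. So some $\beta=O_p(d)$ makes $\mathbb P(\|\zeta\|_p\ge1/2)\le1/(3N)$. The nearest-neighbor base classifier then fits every dataset.

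**Case 2: $2\le p<\infty$ and $\log n\le d$.** Use $\zeta$ with $\beta=3\cdot2^p\log n$. Clarkson's inequality $|z+u|^p+|z-u|^p\ge2|z|^p+2|u|^p$ gives
$$\int\sqrt{dq_x\,dq_{x'}}\le\exp\big(-\beta2^{-p}\|x-x'\|_p^p\big)\le n^{-3}$$
for differently labeled $x,x'$. Let $f$ return the label of the data point with the largest likelihood. By a union bound, its error at each data point is at most $n^{-2}\le1/(3N)$.

**Case 3: $p<2$ and $\log n\le d$.** By Schoenberg (1938), there is $\Psi:\mathbb R^d\to\ell_2$ with $\|\Psi(x)-\Psi(x')\|_2^2=\|x-x'\|_p^p$. Let $q_x$ be the law of $\sqrt{24\log n}\,\Psi(x)$ plus a standard Gaussian sequence. The overlap in Case 2 is again at most $n^{-3}$, so the same base classifier works. The divergence in (9) equals $12t\|v\|_p^p$, which gives radius $cR_p$.

**Case 4: $p=\infty$.** Let $\rho(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Put $\alpha=cs/d\le1/2$ and $\tilde\rho=(1-\alpha)\rho+\frac\alpha4\mathbf 1_{[-2,2]}$.

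Since $\sqrt\rho$ is Lipschitz, $(\rho(z-u)-\rho(z))^2\le C(u^2\rho(z)+u^4)$. On $[-2,2]$ we also have $|\rho-\tilde\rho|\le\alpha$ and $\tilde\rho\ge\rho/2+\alpha/4$. So for $|u|\le\sqrt\alpha$,
$$\mathrm{KL}(\rho(\cdot-u)\|\tilde\rho)\le\int_{-2}^2\frac{(\rho(z-u)-\tilde\rho(z))^2}{\tilde\rho(z)}\,dz\le C\alpha .$$

Use the additive noise $\zeta/5$, with $\zeta\sim0.9\rho^{\otimes d}+0.1\tilde\rho^{\otimes d}$. Its norm is at most $2/5$, so the nearest-neighbor classifier never errs at a data point.

Suppose soundness failed at some $\|v\|_\infty\le\sqrt\alpha/5$. Then $1-f_a$ would have mean at least $4/9$ under the first component centered at $x+v$. It would have mean at most $20/N$ under the second component centered at $x$. By (8),
$$\tfrac49\log(N/20)-\log2\le C\alpha d.$$
This is false for $c$ small and $N_0$ large. So radius $\sqrt\alpha/5=\Omega(R_\infty)$ is sound, which proves (b). ∎

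## E. Proof of Theorem 4.2

We use two facts about bounded-error, public-coin communication.

- For $x,y\in\{0,\dots,L\}^d$, distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge L$ takes $\Omega(d/L^2)$ bits (Bar-Yossef et al., 2004).
- For a constant $r$, deciding whether two finite sets differ in at most $r$ elements takes $O(1)$ bits (Huang et al., 2006).

It therefore suffices to distinguish *near* pairs, at distance at most $\varepsilon$, from *far* pairs, at distance at least 1, using $O(\log N)$ bits.

**A gap in the growth function.** Call $\rho$ *safe* if $q_x(g)=\rho$ implies $q_y(g)>1/2$, for all near pairs and all $0\le g\le1$. Rescaling $g$ shows that values above a safe value are safe. Let $\rho_0\ge1/2$ be their infimum.

The probability that the certifier outputs $a$ is an $N$-Lipschitz function of $\pi_a(x)$. By soundness, it exceeds $1/3$ only at safe values. So a certified point has $\pi_a(x)\ge\rho_0+1/(4N)$.

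Put $b=1-\rho_0-1/(8N)$ and $\Delta=1-2b$. Then $1/(8N)\le b<1/2$, and $1-b$ is safe. By Neyman–Pearson duality,
$$\mathcal G:=\sup\{q_y(g):q_x(g)\le b\}=b+\min_{\lambda\ge-1}(\lambda b+H_\lambda),\qquad H_\lambda=\int\big(Q_y-(1+\lambda)Q_x\big)_+\,d\mu .$$
Here $Q_x,Q_y$ are densities with respect to a measure $\mu$ that dominates the finitely many possible inputs. Near pairs have $\mathcal G\le1/2=b+\Delta/2$. Far pairs can be fit, so they have $\mathcal G\ge1-b=b+\Delta$.

For a near pair, $H_\lambda\ge\max(0,-\lambda)$ forces the minimizing $\lambda$ into $[-\Delta,\Delta/(2b)]$. Round it up to $\lambda_j=j\Delta/(8b)$, where $|j|\le4$. Among these $j$ with $\lambda_j\ge-1$, we obtain
$$\text{near: }H_{\lambda_j}\le(5-j)\Delta/8\text{ for some }j,\qquad\text{far: }H_{\lambda_j}\ge(8-j)\Delta/8\text{ for all }j.$$

**The protocol.** For each such $j$, the players share a Poisson process of intensity $(8R/\Delta)\,d\mu\,dv$ on $\Omega\times(0,\infty)$, where $R$ is a large constant. One player holds the set $A$ of points with $v<Q_y(\omega)$. The other holds the set $B$ of points with $v<(1+\lambda_j)Q_x(\omega)$. The count $|A\setminus B|$ is Poisson. Its mean is at most $(5-j)R$ in the first case and at least $(8-j)R$ in the second.

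If $b<1/4$, then $\mathbb E|A|=O(1)$ and $\mathbb E|B|=O(N)$. The first player sends an $O(\log N)$-bit hash of each element of $A$, aborting if $A$ exceeds a large constant size. This reveals $|A\setminus B|$ with high probability.

If $b\ge1/4$, then $|A\triangle B|$ is Poisson with mean $2\mathbb E|A\setminus B|+Rj/b$. The two cases are separated by a gap of $6R$ around a threshold of size $O(R)$. The players compare $|A\triangle B|$ with this threshold using $O(1)$ bits.

For large enough constants, each of the at most nine tests errs with probability at most $1/100$. Taking $L=\lceil1/\varepsilon\rceil$ and scaling the inputs by $\varepsilon$ gives $\varepsilon^2d\le C\log N$. ∎
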